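\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,amsfonts}
\def\R{\mathbb R}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A short proof of the Sard conjecture for Martinet surfaces
that are smooth or have horizontal singularities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For a totally nonholonomic rank-two distribution in dimension three, Belotto da Silva and Rifford showed that the singular horizontal paths issued from a point sweep out a set of zero area in two cases: when the Martinet surface is smooth, and when the distribution is analytic and the singular set of the Martinet surface is tangent to it. We give one short proof of both theorems, without resolution of singularities. It applies to every smooth totally nonholonomic rank-two distribution in dimension three whose Martinet surface is smooth outside a closed set covered by countably many horizontal paths. The main tools are Liouville's formula for the unit-speed characteristic flow and Rolle's theorem.
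\end{abstract}

\section{Introduction}\label{Intro}

Let $M$ be a connected three-dimensional manifold and let $\Delta\subset TM$ be a distribution of rank two, both smooth, that is, of class $C^\infty$. We suppose that $\Delta$ is totally nonholonomic: the fields of a local frame and their iterated Lie brackets span the tangent space at each point. A horizontal path is an absolutely continuous curve $\gamma:[0,1]\to M$ whose velocity is square integrable and lies in $\Delta$ almost everywhere. The horizontal paths issued from a point $x$ form a Hilbert manifold, and the critical points of the end-point mapping $\gamma\mapsto\gamma(1)$ on this manifold are called singular. We are interested in the set of critical values
$$
\mathcal{X}^x:=\Bigl\{\gamma(1)\,\vert\,\gamma \mbox{ is a singular horizontal path and } \gamma(0)=x\Bigr\}.
$$
Background on these notions can be found in \cite{montgomery,rifford}.\\

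It is classical (see Appendix \ref{APP}) that a non-constant horizontal path is singular exactly when it stays in the Martinet surface, the closed set
$$
\Sigma:=\Bigl\{z\in M\,\vert\,[X,Y](z)\in\Delta(z)\mbox{ for all smooth sections } X,Y \mbox{ of }\Delta\Bigr\}.
$$
In dimension three, the Sard conjecture is the assertion that $\mathcal{H}^2(\mathcal{X}^x)=0$, where $\mathcal{H}^2$ is the $2$-dimensional Hausdorff measure of any Riemannian metric. Zelenko and Zhitomirskii \cite{zz} settled the case of generic distributions. Belotto da Silva and Rifford \cite{br} then obtained two theorems without genericity, and our aim is to give a simple proof of both. Here is the first.

\begin{theorem}[{\cite[Theorem 1.1]{br}}]\label{THM1}
If $\Sigma$ is a smooth submanifold of $M$, then $\mathcal{H}^2(\mathcal{X}^x)=0$ for all $x\in M$.
\end{theorem}

To state the second, suppose that $M$ and $\Delta$ are real-analytic. Deleting the repeated factors of $\det(X,Y,[X,Y])$, where $X,Y$ is a local analytic frame of $\Delta$, gives local equations $f=0$ of $\Sigma$. They define an analytic space $\Sigma_\Delta$ with singular set $\mathrm{Sing}(\Sigma_\Delta)=\{f=0,\ df=0\}$. This closed analytic set has dimension at most one. It is stratified by a locally finite set of points $\Gamma_0$ and a locally finite union $\Gamma_1$ of one-dimensional analytic submanifolds.

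\begin{theorem}[{\cite[Theorem 1.2]{br}}]\label{THM2}
If $M$ and $\Delta$ are analytic and
\begin{equation}\label{ASS}
T_z\Gamma_1\subset\Delta(z)\qquad\forall z\in\Gamma_1,
\end{equation}
then $\mathcal{H}^2(\mathcal{X}^x)=0$ for all $x\in M$.
\end{theorem}

In \cite{br}, both results come from a bound $|\mathrm{div}\,\mathcal{Z}|\leq K|\mathcal{Z}|$ for a vector field $\mathcal{Z}$ directing the singular paths. For Theorem \ref{THM2}, this field and an adapted volume form have to be followed through a resolution of singularities in manifolds with corners. The divergence method was carried to higher dimensions in \cite{bpr}. Belotto da Silva, Figalli, Parusi\'nski and Rifford \cite{bfpr} removed assumption (\ref{ASS}) and proved that $\mathcal{X}^x$ has dimension at most one in the analytic case. They use resolution of singularities, a regularity theorem for transition maps and Stokes' theorem. We neither use nor recover that result. Our argument extends Theorems \ref{THM1} and \ref{THM2} in another direction, because it makes no use of analyticity.

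\begin{theorem}\label{THM3}
Let $\Delta$ be a smooth totally nonholonomic rank-two distribution on a smooth three-dimensional manifold $M$. Suppose that some closed set $\Gamma\subset\Sigma$ has the following properties:
\begin{itemize}
\item[(i)] $\Sigma\setminus\Gamma$ is a smooth submanifold of $M$,
\item[(ii)] $\Gamma$ is covered by the images of countably many horizontal paths, constant paths being allowed.
\end{itemize}
Then $\mathcal{H}^2(\mathcal{X}^x)=0$ for all $x\in M$.
\end{theorem}

The idea is to travel along singular paths at unit speed, and to weight the area of $\Sigma$ by the sine of the angle between $\Sigma$ and $\Delta$. The divergence of the motion with respect to this measure is bounded in terms of $\Delta$ alone, however singular $\Sigma$ may be (Lemma \ref{LEMdiv}). It follows that almost no orbit runs into a compact set whose horizontal $r$-neighborhood has measure $o(r)$ (Lemma \ref{LEMavoid}). Near the points where $\Sigma$ is tangent to $\Delta$, this estimate holds because the weight is $O(r)$. Near a horizontal path, it follows from Rolle's theorem (Proposition \ref{PROPMAIN}), which thus takes the place of resolution of singularities.

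Several ingredients come from earlier work. The plan of applying Liouville's formula to orbits of finite length is that of \cite{br}, and on a smooth Martinet surface Lemma \ref{LEMdiv} is a reformulation of the divergence bound found there. The weighted area is the usual sub-Riemannian surface measure. Both it and the unit characteristic field are standard in the contact case, see for instance \cite{gr}. Lemma \ref{LEMavoid} is a variant of Aizenman's avoidance criterion for measure preserving flows \cite{aizenman}, and Lemma \ref{LEMtan} goes back to Derridj \cite{derridj}. All these lemmas are proved below.\\

For smooth distributions, assumption (ii) cannot be dropped. To see this, it suffices to keep a single vertical coordinate in the four-dimensional counterexample of Lerario, Rizzi and Tiberio \cite{lrt}. For $j\geq1$, let $a_j\geq 0$ be a rescaled copy of a fixed bump function, supported in $(1/(j+1),1/j)$ and such that $\int a_j^3=6\cdot2^{-j}$. The heights decay exponentially and the widths polynomially, so $a:=\sum_j a_j$ and all its subsums are smooth. Let $\Delta$ be spanned in $\R^3$ by
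$$
X=\partial_{x_1}+\left[\frac{a(x_1)\,x_2^2}{2}-\frac{x_2^3}{3}\right]\partial_{x_3}\quad\mbox{and}\quad Y=\partial_{x_2}.
$$
Then $[Y,[Y,[X,Y]]]=2\,\partial_{x_3}$ and $\Sigma=\{x_2(x_2-a(x_1))=0\}$. Given a set $J$ of positive integers and $s\geq1$, lift the graph of $\sum_{j\in J}a_j$ over $[0,s]$ to a horizontal path issued from the origin. This path stays in $\Sigma$ and ends at $(s,0,\sum_{j\in J}2^{-j})$. Hence $\mathcal{X}^0$ contains the strip $[1,\infty)\times\{0\}\times[0,1]$. In this example $\Sigma$ is singular along vertical lines, which are transverse to $\Delta$.\\

Section \ref{SEC2} introduces the characteristic flow and proves Theorem \ref{THM1}. In Section \ref{SEC3}, Theorems \ref{THM2} and \ref{THM3} are deduced from Proposition \ref{PROPMAIN}, which is proved in Section \ref{SEC4}. The appendix recalls why singular paths are the horizontal paths of $\Sigma$.

\section{Proof of Theorem \ref{THM1}}\label{SEC2}

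In this section, $\Gamma\subset\Sigma$ is any closed set such that $\Sigma\setminus\Gamma$ is a smooth (embedded) submanifold. Theorem \ref{THM1} is the case $\Gamma=\emptyset$. We fix a complete Riemannian metric $g$ on $M$, with distance $d^g$. We denote by $\nu$ a unit normal to $\Delta$ and set $\theta:=g(\nu,\cdot)$. Both are defined locally, up to a common sign. Since $d\theta(X,Y)=-\theta([X,Y])$ for sections $X,Y$ of $\Delta$, we have
\begin{equation}\label{EQsigma}
z\in\Sigma\quad\Longleftrightarrow\quad d\theta \mbox{ vanishes on }\Delta(z)\times\Delta(z).
\end{equation}
If $X,Y$ is a local frame of $\Delta$, then $\Sigma$ is locally the zero set of $h:=\theta([X,Y])$.

\begin{lemma}\label{LEMorder}
The function $h$ does not vanish to infinite order at any point.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{LEMorder}]
Suppose that $h$ is flat at $p$. The field $[X,Y]-h\nu$ is a section of $\Delta$, and the bracket of a field flat at $p$ with a smooth field is flat at $p$. So the sums of a section of $\Delta$ and a field flat at $p$ form a Lie algebra. All its elements have their value at $p$ in $\Delta(p)$, contrary to total nonholonomicity.
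\end{proof}

In particular, the components of $\Sigma\setminus\Gamma$ have dimension at most two. Let $\Sigma^2$ be the union of those of dimension two. It is open in $\Sigma$, and its closure is contained in $\Sigma^2\cup\Gamma$. For $z\in\Sigma^2$, let $\rho(z)$ be the norm of the restriction of $\theta$ to $T_z\Sigma^2$, that is, the sine of the angle between $T_z\Sigma^2$ and $\Delta(z)$. The function $\rho$ is locally Lipschitz on $\Sigma^2$. We set
$$
\Sigma_{tr}:=\Bigl\{z\in\Sigma^2\,\vert\,\rho(z)>0\Bigr\}\quad\mbox{and}\quad\Sigma_{tan}:=\Bigl\{z\in\Sigma^2\,\vert\,\rho(z)=0\Bigr\},
$$
and we equip the surface $\Sigma_{tr}$ with the smooth positive measure $\mu:=\rho\,\mathcal{H}^2$. On arbitrary subsets, $\mu$ is understood as an outer measure.

\begin{lemma}\label{LEMtan}
We have $\mathcal{H}^2(\Sigma_{tan})=0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{LEMtan}]
We work in a chart where $\Sigma^2=\{x_3=0\}$. A smooth function on this plane has zero differential at almost all of its zeros, because the other zeros form a curve. Hence, if the third components $V_3,W_3$ of two vector fields vanish almost everywhere on $\Sigma_{tan}$, so does $[V,W]_3=V\cdot W_3-W\cdot V_3$. By induction, at almost every point of $\Sigma_{tan}$, the fields of a frame of $\Delta$ and all their iterated brackets are tangent to $\Sigma^2$. By total nonholonomicity no point has this property, so $\Sigma_{tan}$ is negligible.
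\end{proof}

The line field $L_\Delta:=\Delta\cap T\Sigma_{tr}$ need not be orientable, so we pass to the double cover
$$
S:=\Bigl\{(z,v)\,\vert\,z\in\Sigma_{tr},\ v\in L_\Delta(z),\ |v|=1\Bigr\},\qquad\pi(z,v):=z.
$$
Let $\hat\mu$ be the lift of $\mu$ to $S$, let $Z$ be the smooth vector field on $S$ given by $d\pi(Z(z,v))=v$, and let $\varphi_t$ be its local flow. For $w\in S$, denote by $\tau(w)\in(0,\infty]$ the forward lifetime of the trajectory of $w$. The curve $t\mapsto\pi(\varphi_t(w))$ is horizontal and has unit speed. So, if $\tau(w)$ is finite, it has a limit $e(w)\in M$ as $t\uparrow\tau(w)$. This limit is not in $\Sigma_{tr}$, for otherwise the trajectory would stay in a compact subset of $S$ and could be continued. Thus $e(w)\in\Sigma_{tan}\cup\Gamma$. For $A\subset M$, we set
$$
E(A):=\Bigl\{w\in S\,\vert\,\tau(w)<\infty\mbox{ and }e(w)\in A\Bigr\}.
$$
Finally, $\mathcal{O}_x$ denotes the leaf of $L_\Delta$ through $x$ if $x\in\Sigma_{tr}$, and $\{x\}$ otherwise.

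\begin{lemma}\label{LEMred}
For every $x\in M$, we have
$$
\mathcal{X}^x\subset\mathcal{O}_x\cup\bigl(\Sigma\setminus\Sigma_{tr}\bigr)\cup\pi\bigl(E(\Sigma_{tan}\cup\Gamma)\bigr).
$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{LEMred}]
Let $z\in\mathcal{X}^x\setminus\{x\}$. By Proposition \ref{PROPsing}, there is a horizontal path $\gamma$ in $\Sigma$ from $z$ to $x$. Let $\ell$ be its length. Suppose that $z\in\Sigma_{tr}$ and that $\tau=\infty$ at both points of $\pi^{-1}(z)$. We must show that $z\in\mathcal{O}_x$.

Pick $w\in\pi^{-1}(z)$. The map $(z,v)\mapsto(z,-v)$ reverses $Z$, so $c(s):=\pi(\varphi_s(w))$ is defined for all $s\in\R$. As long as $\gamma$ stays in $\Sigma_{tr}$, its velocity lies in $L_\Delta$ almost everywhere. Using flow boxes, we get $\gamma(t)=c(s(t))$ with $s(0)=0$ and $|\dot s|=|\dot\gamma|$. So, during that time, $\gamma$ is confined to the compact set $c([-\ell,\ell])\subset\Sigma_{tr}$. As $\Sigma_{tr}$ is open in $\Sigma$, the path never leaves it, and $x\in c(\R)$.
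\end{proof}

The next lemma is the key point. Its bound does not involve the shape of $\Sigma$.

\begin{lemma}\label{LEMdiv}
At $(z,v)\in S$, we have $\mathrm{div}^{\hat\mu}Z=d\theta(v,\nu)$. Consequently, $\mathrm{div}^{\hat\mu}Z$ is bounded on $\pi^{-1}(B)$ for every compact set $B\subset M$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{LEMdiv}]
Identify $S$ locally with $\Sigma_{tr}$, complete $Z$ to an orthonormal frame $Z,W$ of this surface, and restrict all forms to it. The form $\omega:=g(Z,\cdot)\wedge\theta$ satisfies $\omega(Z,W)=\theta(W)=\pm\rho$, so it represents $\mu$. Since $i_Z\omega=\theta$, Cartan's formula gives $L_Z\omega=d\theta$. Both $Z$ and $W-\theta(W)\nu$ lie in $\Delta$, so (\ref{EQsigma}) yields
\[
(L_Z\omega)(Z,W)=d\theta(Z,W)=\theta(W)\,d\theta(Z,\nu)=d\theta(Z,\nu)\,\omega(Z,W).\qedhere
\]
\end{proof}

For $A\subset M$ and $r>0$, let $N_r(A)$ be the set of points of $\Sigma_{tr}$ that can be joined to $A$ by a horizontal path in $M$ of length at most $r$.

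\begin{lemma}\label{LEMavoid}
If $A\subset M$ is compact and $\mu(N_r(A))=o(r)$ as $r\to0$, then $\hat\mu(E(A))=0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{LEMavoid}]
Set $F_t:=\{w\in E(A)\,\vert\,\tau(w)\leq t\}$, so that $F_0=\emptyset$ and $\pi(F_t)\subset N_t(A)$. These sets are Borel, because $\tau$ is lower semicontinuous and $e(w)=\lim_k\pi(\varphi_{(1-1/k)\tau(w)}(w))$.

Fix $T>0$. The forward trajectories issued from $F_T$ project into the compact set $\{d^g(\cdot,A)\leq T\}$. Over this set, Lemma \ref{LEMdiv} gives $|\mathrm{div}^{\hat\mu}Z|\leq K$ for some $K$. Let $k\geq1$ be an integer and $r:=T/k$. For $j=0,\ldots,k-1$, the map $\varphi_{jr}$ is a diffeomorphism from the open set $\{\tau>jr\}$ onto its image, and it sends $F_{(j+1)r}\setminus F_{jr}$ into $F_r$. By Liouville's formula, its Jacobian with respect to $\hat\mu$ at a point $w\in F_{(j+1)r}\setminus F_{jr}$ is
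$$
\exp\left(\int_0^{jr}\mathrm{div}^{\hat\mu}Z\,(\varphi_s(w))\,ds\right)\geq e^{-KT}.
$$
Summing over $j$, we obtain
$$
\hat\mu(F_T)\leq k\,e^{KT}\,\hat\mu(F_r)\leq 2Te^{KT}\,\frac{\mu(N_r(A))}{r}.
$$
Letting $k\to\infty$ gives $\hat\mu(F_T)=0$, and $T$ is arbitrary.
\end{proof}

We can now finish the proof. Let $A\subset\Sigma_{tan}$ be compact. For small $r_0>0$, the set $\{z\in\Sigma\,\vert\,d^g(z,A)\leq r_0\}$ is a compact subset of the surface $\Sigma^2$. It has finite area, and $\rho\leq C\,d^g(\cdot,A)$ on it for some $C$, since $\rho$ is locally Lipschitz and vanishes on $A$. For $r\leq r_0$, we get
$$
\mu(N_r(A))\leq Cr\,\mathcal{H}^2\Bigl(\bigl\{z\in\Sigma\,\vert\,0<d^g(z,A)\leq r\bigr\}\Bigr)=o(r),
$$
because the sets on the right decrease to the empty set. As $\Sigma_{tan}$ is a countable union of compact sets, Lemma \ref{LEMavoid} shows that $\hat\mu(E(\Sigma_{tan}))=0$. The local diffeomorphism $\pi$ sends $\hat\mu$-null sets to $\mathcal{H}^2$-null sets. Moreover $\mathcal{O}_x$ is $\mathcal{H}^2$-null, and so is $\Sigma\setminus(\Sigma_{tr}\cup\Gamma)$ by Lemma \ref{LEMtan}. Lemma \ref{LEMred} therefore gives
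\begin{equation}\label{EQconcl}
\mathcal{H}^2\Bigl(\mathcal{X}^x\setminus\bigl(\Gamma\cup\pi(E(\Gamma))\bigr)\Bigr)=0\qquad\forall x\in M.
\end{equation}
For $\Gamma=\emptyset$, this is Theorem \ref{THM1}.

\section{Proof of Theorems \ref{THM2} and \ref{THM3}}\label{SEC3}

We keep the notation of Section \ref{SEC2}. The only further ingredient is the following estimate, which holds up to the singularities of $\Sigma$.

\begin{proposition}\label{PROPMAIN}
For every compact set $A\subset M$, we have
$$
\sup_{q\in A}\,\mu\bigl(N_r(\{q\})\bigr)=o(r^2)\qquad\mbox{as }r\to0.
$$
\end{proposition}

\begin{proof}[Proof of Theorem \ref{THM3}]
Let $A$ be the image of a horizontal path of length $\ell\geq0$. Cut the path into at most $1+\ell/r$ arcs of length at most $r$, and choose a point $q_j$ on each arc. The sets $N_{2r}(\{q_j\})$ cover $N_r(A)$, so Proposition \ref{PROPMAIN} gives
$$
\mu(N_r(A))\leq\left(1+\frac{\ell}{r}\right)o(r^2)=o(r).
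$$
By Lemma \ref{LEMavoid}, $\hat\mu(E(A))=0$. We also have $\mathcal{H}^2(A)=0$. By (ii), countably many such sets $A$ cover $\Gamma$. Hence $\Gamma\cup\pi(E(\Gamma))$ is $\mathcal{H}^2$-null, and the theorem follows from (\ref{EQconcl}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM2}]
Take $\Gamma:=\mathrm{Sing}(\Sigma_\Delta)=\Gamma_0\cup\Gamma_1$. This set is closed, and $\Sigma\setminus\Gamma$ is a smooth surface by the implicit function theorem. The set $\Gamma_0$ is countable. The set $\Gamma_1$ is a countable union of compact smooth arcs, which are horizontal by (\ref{ASS}). So Theorem \ref{THM3} applies.
\end{proof}

\section{Proof of Proposition \ref{PROPMAIN}}\label{SEC4}

After splitting $A$ into finitely many compact pieces, we may assume that it lies in a chart $\mathcal{V}$ on which $\nu$ and $h$ are defined and $g$ is uniformly equivalent to the Euclidean metric. Short paths issued from $A$ stay in $\mathcal{V}$. There, replacing $g$ by the Euclidean metric changes lengths, $\mathcal{H}^2$ and $\rho$ by factors bounded away from $0$ and $\infty$. So we may assume that $g$ is Euclidean on $\mathcal{V}$. If $n(z)$ is a unit normal to $\Sigma_{tr}$ at $z$, then
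\begin{equation}\label{EQrho}
\rho(z)=\sqrt{1-(n(z)\cdot\nu(z))^2}=\max\Bigl\{n(z)\cdot u\,\vert\,u\in\Delta(z),\ |u|=1\Bigr\}.
\end{equation}
The order of vanishing $k(p)\geq0$ of $h$ at $p$ is finite by Lemma \ref{LEMorder}, and it is upper semicontinuous in $p$. So it is bounded on $A$ by some integer $m$.

Fix $\delta>0$. For $p\in A$, the function $v\mapsto\partial_v^{k(p)}h(p)$ is a nonzero homogeneous polynomial, so its zeros form a null subset of the unit sphere. Almost every orthonormal basis $(v_1,v_2,v_3)$ of $\R^3$ avoids these zeros, and we choose one with $|v_3-\nu(p)|<\delta$. On a small open ball $U_p\subset\mathcal{V}$ centered at $p$, we still have $|v_3-\nu|<\delta$, and the three functions $\partial_{v_i}^{k(p)}h$ do not vanish. This has two consequences, the second by Rolle's theorem:
\begin{itemize}
\item[(a)] $|u\cdot v_3|\leq\delta\,|u|$ for all $z\in U_p$ and $u\in\Delta(z)$,
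\item[(b)] every line parallel to $v_1$, $v_2$ or $v_3$ meets $\Sigma\cap U_p$ in at most $m$ points.
\end{itemize}
By compactness, there is $r_\delta>0$ such that each closed ball of radius $r_\delta$ centered on $A$ is contained in some $U_p$.

Let $q\in A$ and $r\leq r_\delta$, and take such a ball $U_p$ for $q$, with its basis $(v_1,v_2,v_3)$. A horizontal path of length at most $r$ issued from $q$ stays in $U_p$. By (a), it also stays in the box
$$
Q:=\Bigl\{q+t_1v_1+t_2v_2+t_3v_3\,\vert\,|t_1|\leq r,\ |t_2|\leq r,\ |t_3|\leq\delta r\Bigr\}.
$$
Thus $N_r(\{q\})\subset B:=\Sigma_{tr}\cap U_p\cap Q$. By (\ref{EQrho}) and (a),
$$
\rho\leq|n\cdot v_1|+|n\cdot v_2|+\delta\,|n\cdot v_3|\qquad\mbox{on }B.
$$
Let $P_i$ be the orthogonal projection onto $v_i^\perp$. Its restriction to $\Sigma_{tr}$ has Jacobian $|n\cdot v_i|$, and by (b) it is at most $m$-to-one on $B$. The area formula gives
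$$
\int_B|n\cdot v_i|\,d\mathcal{H}^2\leq m\,\mathcal{H}^2(P_i(Q))=
\begin{cases}
4m\delta r^2&\mbox{if }i=1,2,\\
4mr^2&\mbox{if }i=3.
\end{cases}
$$
Therefore $\mu(N_r(\{q\}))\leq12\,m\,\delta\,r^2$ for all $q\in A$ and $r\leq r_\delta$. Since $m$ does not depend on $\delta$, the proposition is proved.

\appendix

\section{Singular paths and the Martinet surface}\label{APP}

We start from the Lagrange multiplier rule for the end-point mapping \cite[Proposition 1.11]{rifford}. Let $X^1,\ldots,X^k$ be smooth vector fields spanning $\Delta$, and let $\gamma$ be a horizontal path with $\dot\gamma=\sum_iu_iX^i(\gamma)$. Then $\gamma$ is singular if and only if there is an absolutely continuous, nowhere vanishing covector $p$ along $\gamma$ that annihilates $\Delta$ and solves the adjoint equation
\begin{equation}\label{EQadj}
\frac{d}{dt}\bigl(p\cdot W(\gamma)\bigr)=\sum_{i=1}^ku_i\;p\cdot[X^i,W](\gamma)\quad\mbox{a.e., for every smooth vector field }W.
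\end{equation}
The following consequence is well known, see \cite[Example 1.17]{rifford}.

\begin{proposition}\label{PROPsing}
A non-constant horizontal path is singular if and only if its image lies in $\Sigma$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{PROPsing}]
Choose the sign of $\theta$ continuously along $\gamma$ and write $p=\lambda\theta$. Since $X^i\cdot\theta(W)=d\theta(X^i,W)+\theta([X^i,W])$, equation (\ref{EQadj}) reads
\begin{equation}\label{EQlambda}
\dot\lambda\,\theta+\lambda\,d\theta(\dot\gamma,\cdot)=0\qquad\mbox{a.e.}
\end{equation}
If $\gamma$ is singular, then $d\theta(\dot\gamma,\cdot)$ vanishes on $\Delta$ almost everywhere. By (\ref{EQsigma}), $d\theta$ is nondegenerate on $\Delta$ outside $\Sigma$. So $\gamma$ is constant on each component of the relatively open set $\gamma^{-1}(M\setminus\Sigma)$. By continuity such a component is also closed, hence equal to $[0,1]$. As $\gamma$ is not constant, there is no such component.

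Conversely, if $\gamma$ lies in $\Sigma$, then $d\theta(\dot\gamma,\cdot)=d\theta(\dot\gamma,\nu)\,\theta$ by (\ref{EQsigma}), and $\lambda(t):=\exp\bigl(-\int_0^td\theta(\dot\gamma,\nu)\,ds\bigr)$ solves (\ref{EQlambda}).
\end{proof}

\begin{thebibliography}{99}

\bibitem{aizenman}
M.~Aizenman.
\newblock A sufficient condition for the avoidance of sets by measure preserving flows in $\R^n$.
\newblock {\em Duke Math. J.}, 45(4):809--813, 1978.

\bibitem{bfpr}
A.~Belotto da Silva, A.~Figalli, A.~Parusi\'nski and L.~Rifford.
\newblock Strong Sard conjecture and regularity of singular minimizing geodesics for analytic sub-Riemannian structures in dimension 3.
\newblock {\em Invent. Math.}, 229(1):395--448, 2022.

\bibitem{bpr}
A.~Belotto da Silva, A.~Parusi\'nski and L.~Rifford.
\newblock Abnormal singular foliations and the Sard conjecture for generic co-rank one distributions.
\newblock {\em Rev. Mat. Iberoam.}, 41(5):1599--1628, 2025.

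\bibitem{br}
A.~Belotto da Silva and L.~Rifford.
\newblock The Sard conjecture on Martinet surfaces.
\newblock {\em Duke Math. J.}, 167(8):1433--1471, 2018. arXiv:1608.04122.

\bibitem{derridj}
M.~Derridj.
\newblock Sur un th\'eor\`eme de traces.
\newblock {\em Ann. Inst. Fourier}, 22(2):73--83, 1972.

\bibitem{gr}
M.~Galli and M.~Ritor\'e.
\newblock Regularity of $C^1$ surfaces with prescribed mean curvature in three-dimensional contact sub-Riemannian manifolds.
\newblock arXiv:1501.07246, 2015.

\bibitem{lrt}
A.~Lerario, L.~Rizzi and D.~Tiberio.
\newblock A sub-Riemannian endpoint map with no regular values.
\newblock arXiv:2609.05991, 2026.

\bibitem{montgomery}
R.~Montgomery.
\newblock {\em A tour of subriemannian geometries, their geodesics and applications}.
\newblock Mathematical Surveys and Monographs 91, American Mathematical Society, 2002.

\bibitem{rifford}
L.~Rifford.
\newblock {\em Sub-Riemannian geometry and optimal transport}.
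\newblock SpringerBriefs in Mathematics, Springer, 2014.

\bibitem{zz}
I.~Zelenko and M.~Zhitomirskii.
\newblock Rigid paths of generic 2-distributions on 3-manifolds.
\newblock {\em Duke Math. J.}, 79(2):281--307, 1995.

\end{thebibliography}

\end{document}
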